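# THE OPTIMAL ORDER OF NON-OSCILLATING ERROR BOUNDS FOR CONTROL CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the value $V(\epsilon)$ of a box constrained, linear-quadratic, singularly perturbed optimal control (SPOC) problem can be described, in the worst case, by a non-oscillating function of $\epsilon$. Such functions include all real formulas built from powers, logarithms and exponentials. The problems are those of Howe and Parpas, with stable and weakly controlled fast variables, for which bounds of width $O(\epsilon)$ are known. For every time-invariant problem with $m$ slow states, we show that finitely many rational powers and one logarithmic term give $V$ up to $o(\epsilon^{3+1/m}|\log\epsilon|)$. No nondegeneracy condition is needed. For every $m$, we construct problems showing that no non-oscillating function can improve this little $o$ by a prescribed rate. Thus, unlike in the unconstrained case, $V$ need not have a complete expansion in any non-oscillating scale. The optimal orders are $O(\epsilon^{2+1/(2m)})$ for polynomial approximations of time-invariant problems, and $o(\epsilon^2)$ for non-oscillating approximations when the data depend smoothly on time.

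## 1. Introduction.

The value $V(\epsilon)$ of a SPOC problem is expensive to compute for small $\epsilon$, so one would like to replace it by a formula with a known error. For linear-quadratic problems with box constraints, Howe and Parpas [8] used duality to obtain bounds

$$\chi_l(\epsilon)\le V(\epsilon)\le\chi_u(\epsilon),\qquad \chi_u(\epsilon)-\chi_l(\epsilon)=O(\epsilon). \tag{1}$$

Without constraints, $V$ has a complete power series expansion [12], and the same authors later obtained bounds of every order [9].

Complete expansions are also known for several constrained problems. Danilin and Shaburov [4] treat an ellipsoidal constraint, assuming finitely many points at which the control changes type, and find power asymptotics. For a perturbed time-optimal problem, Danilin and Il'in [3] found that more complicated gauge functions are needed, but that an asymptotic series still exists. These results suggest that (1) might be improved to any order once a suitable scale is chosen.

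In this paper, we show that no non-oscillating scale suffices, and we find the exact order at which all of them fail. The obstruction has two ingredients. First, the switching function of the reduced problem can touch a constraint to order $2m$. This shifts the constraint, as seen from the boundary layer, by an amount $\delta$ of order $\epsilon^{1/(2m)}$. Second, an oscillatory layer crosses the shifted constraint about $|\log\delta|$ times. The crossings contribute a term of size $\epsilon^3\delta^2|\log\delta|$, whose coefficient depends on the arithmetic of the fast frequencies. We also prove that, for time-invariant data, no larger obstruction exists.

Our arguments use Chang's transformation [2], the differentiation of projections due to Mignot [10] and Haraux [7], and Sussmann's bound on switchings [14]. The use of subanalytic sets in constrained linear-quadratic control goes back to Brunovský [1]. As in [8], we certify a trial control by a convexity bound.

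**1.1. Formulation of the primal problem.** The problem of [8] is

$$(\mathbf P)\qquad\begin{cases}\underset{u\in U}{\text{minimise}}& J(u),\\ \text{subject to}& \dot z_1=A_{11}z_1+A_{12}z_2+b_1u,\\ &\epsilon\dot z_2=A_{21}z_1+A_{22}z_2+\epsilon b_2u,\\ & z_1(0)=z_{1,0}\in\mathbb R^m,\quad z_2(0)=z_{2,0}\in\mathbb R^n,\end{cases}$$

where $z=(z_1,z_2)$, $U=\{u\in L^2([0,1];\mathbb R^k):\alpha_j(t)\le u_j(t)\le\beta_j(t)\}$ and

$$J(u)=\frac12\int_0^1 \big(z^TQz+u^TRu\big)\,dt+\frac12z_1(1)^T\pi_{11}z_1(1)+\frac\epsilon2z_2(1)^T\pi_{22}z_2(1).$$

Its value is $V(\epsilon)$. The matrices $Q,R,\pi_{11},\pi_{22}$ are symmetric and positive definite, and $R$ is diagonal. For $t\in[0,1]$ and $\epsilon\in[0,\epsilon^*]$ we assume:

(a) $A_{22}+A_{22}^T$ is negative definite;

(b) all matrices are smooth in $(t,\epsilon)$, and $\alpha_j\le\beta_j$ are smooth in $t$;

(c) all matrices are given by convergent power series in $\epsilon$.

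We call $\mathbf P$ *time-invariant* if the matrices, $\alpha$ and $\beta$ do not depend on $t$.

Remark 1. *We do not require $A_{22}$ to be symmetric. Our time-invariant examples need non-real fast eigenvalues. The aircraft example in [8] also has such eigenvalues.*

## 2. Statement of main results.

We first describe the reduced problem and the class of bounds, and then state the theorems.

**2.1. Formulation of the reduced problem and the class of bounds.** A superscript $0$ denotes the value at $\epsilon=0$. The reduced problem $\bar{\mathbf P}$ is obtained by setting $\epsilon=0$ and $z_2=-(A_{22}^0)^{-1}A_{21}^0z_1$. Let $\bar u,\bar x,\bar\chi$ be its optimal control, state and co-state. Writing $\operatorname{sat}$ for the componentwise projection onto $[\alpha(t),\beta(t)]$, we have

$$\bar u=\operatorname{sat}\bar s,\qquad \bar s=-(R^0)^{-1}(b_1^0)^T\bar\chi .$$

The switching function $\bar s$ has a Lipschitz derivative, and $\bar u$ is Lipschitz.

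A *power-log sum* is a finite sum $\sum_i c_i\epsilon^{r_i}|\log\epsilon|^{l_i}$ with real $c_i,r_i$ and integers $l_i\ge0$. We call $f$ *non-oscillating* if, for every power-log sum $p$, either $f\ge p$ for all small $\epsilon>0$ or $f\le p$ for all small $\epsilon>0$.

Every element of a Hardy field in the variable $1/\epsilon$ is non-oscillating, because any Hardy field extends to one containing all power-log sums [13]. In particular, the class contains every function definable in an o-minimal expansion of the real field. This covers all formulas made from arithmetic operations, $\exp$, $\log$ and analytic functions on compact boxes, as well as functions defined implicitly by such formulas.

**2.2. Main results.**

THEOREM 1. *(a) For every problem $\mathbf P$ there are constants $V_0,V_1,V_2$ such that*

$$V(\epsilon)=V_0+V_1\epsilon+V_2\epsilon^2+o(\epsilon^2). \tag{2}$$

*(b) If $\mathbf P$ is time-invariant, the remainder in (2) is $O(\epsilon^{2+1/(2m)})$.*

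*(c) If $\mathbf P$ is time-invariant, there are a finite linear combination $p$ of non-negative rational powers of $\epsilon$ and a constant $C_*$ such that*

$$V(\epsilon)=p(\epsilon)+(C_*+o(1))\,\epsilon^{3+1/m}|\log\epsilon|. \tag{3}$$

In case (c), for any $\eta>0$, the functions $p+(C_*\pm\eta)\epsilon^{3+1/m}|\log\epsilon|$ are therefore upper and lower bounds on $V$ for small $\epsilon$. The next theorem shows that each part of Theorem 1 is optimal.

THEOREM 2. *Let $\rho$ be any positive function with $\rho(\epsilon)\to0$ as $\epsilon\to0$.*

*(a) There is a time-dependent problem $\mathbf P$, with $m=n=k=1$ and data independent of $\epsilon$, such that every non-oscillating $f$ satisfies*

$$\limsup_{\epsilon\to0}\frac{|V(\epsilon)-f(\epsilon)|}{\rho(\epsilon)\,\epsilon^2}=\infty .$$

*Furthermore, for every $m\ge1$ there is a family $\mathbf P_{m,\omega}$, $\omega\ge0$, of time-invariant problems with $n=5$ and $k=3$. Its data are independent of $\epsilon$ and $\rho$, and rational apart from $\omega$. It has the following properties.*

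*(b) For every $\omega$, with $c_1=\frac12\int_0^1(1-t^{2m})^2dt$,*

$$V(\epsilon)=V_0+V_1\epsilon+V_2\epsilon^2-c_1\epsilon^{2+1/(2m)}+O(\epsilon^{2+1/m}). \tag{4}$$

*(c) For all $\omega$ in a dense $G_\delta$ subset of $(0,\infty)$, depending on $m$ and $\rho$, every non-oscillating $f$ satisfies*

$$\limsup_{\epsilon\to0}\frac{|V(\epsilon)-f(\epsilon)|}{\rho(\epsilon)\,\epsilon^{3+1/m}|\log\epsilon|}=\infty .$$

*(d) For $\omega=0$ and $m\ge2$, there are a power-log sum $p$ and a continuous periodic function $\Pi$, with mean zero and infinitely many non-zero Fourier coefficients, such that*

$$V(\epsilon)=p(\epsilon)+\epsilon^{3+1/m}\,\Pi(|\log\epsilon|)+o(\epsilon^{3+1/m}). \tag{5}$$

*The estimate $V-f=o(\epsilon^{3+1/m})$ fails for every non-oscillating $f$. It also fails for every power-log sum with complex coefficients and exponents.*

Remark 2. *If either bound in a pair $\chi_l\le V\le\chi_u$ is non-oscillating, Theorem 2 bounds the gap $\chi_u-\chi_l$ from below. It does not limit procedures that integrate the stiff system anew for each $\epsilon$, whose output may oscillate. Theorem 2 is a worst-case statement, and its examples are degenerate by design.*

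Section 3 reduces $V$ to a slow problem and explicit layer integrals. The theorems are proved in Section 4. The family $\mathbf P_{m,\omega}$ is constructed in Section 5, and one member is written out in Section 6.

## 3. Asymptotics of the optimality conditions.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$, $\|\cdot\|_q$ for the $L^q$ norm and $\nabla$ for the $L^2$ gradient. The positive constants $c,C$ depend on the problem and may change from line to line. The parameter $\epsilon$ is always small. A *Puiseux function* is a convergent power series in $\epsilon^{1/l}$ for some integer $l\ge1$.

**3.1. Separation of the slow and fast variables.** Following [2], set $y=z_2+Lz_1$ and $x=z_1-\epsilon Hy$, where

$$\epsilon\dot L=A_{22}L-A_{21}-\epsilon LA_s,\qquad \epsilon\dot H=\epsilon A_sH+A_{12}-HF, \tag{6}$$

with $A_s=A_{11}-A_{12}L$ and $F=A_{22}+\epsilon LA_{12}$. Then

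$$\dot x=A_sx+Bu,\qquad \epsilon\dot y=Fy+\epsilon Eu,\qquad E=b_2+Lb_1,\quad B=b_1-\epsilon HE. \tag{7}$$

In these variables, write $z^TQz=x^TQ_sx+2x^TQ_cy+y^TQ_fy$. Twice the terminal cost takes the form $x^T\pi_sx+2\epsilon x^T\pi_cy+\epsilon y^T\pi_fy$. Let $S$ and $P=P^T$ solve

$$\epsilon\dot S+SF+\epsilon A_s^TS=-Q_c,\qquad \epsilon\dot P+PF+F^TP=-Q_f. \tag{8}$$

At $\epsilon=0$, equations (6) and (8) are uniquely solvable linear equations, by assumption (a). In the time-invariant case, the implicit function theorem gives constant solutions that are analytic in $\epsilon$.

In general, (6) and (8) have formal power series solutions with smooth coefficients. We truncate these so that the residuals are $O(\epsilon^4)$. By assumption (a), the transition matrix $Y$ of $\epsilon\dot y=Fy$ satisfies $|Y(t,r)|\le e^{-c(t-r)/\epsilon}$ for $t\ge r$. Dropping the residuals from (7), and absorbing those of (8) into $Q_c$ and $Q_f$, therefore changes $J$ by $O(\epsilon^4)$ uniformly on $U$. It also leaves the state weight positive definite. We make this change without altering the notation.

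Put $\Phi=\epsilon x^TSy+\frac\epsilon2y^TPy$ and $D=B^TS+E^TP$. From (7) and (8),

$$x^TQ_cy+\tfrac12y^TQ_fy=-\dot\Phi+\epsilon x^TSEu+\epsilon u^TDy .$$

Hence $J=J^s+X$, where, with $S_1=\pi_c-S(1)$ and $P_1=\pi_f-P(1)$,

$$\begin{aligned}J^s(u)&=\int_0^1\big(\tfrac12x^TQ_sx+\tfrac12u^TRu+\epsilon x^TSEu\big)\,dt+\tfrac12x(1)^T\pi_sx(1)+\Phi(0),\\ X(u)&=\epsilon\langle u,Dy\rangle+\epsilon x(1)^TS_1y(1)+\tfrac\epsilon2y(1)^TP_1y(1).\end{aligned}$$

The slow functional $J^s$ depends smoothly on $\epsilon$, and at $\epsilon=0$ it is the cost of $\bar{\mathbf P}$.

We shall certify trial controls as follows. Suppose that $\hat u=\operatorname{sat}\hat s$ and $\nabla J(\hat u)=R(\hat u-\hat s)+r$. The functional $J(u)-\frac12\langle u,Ru\rangle$ is convex, and $\langle R(\hat u-\hat s),u-\hat u\rangle\ge0$ on $U$. Completing the square gives

$$J(\hat u)-\tfrac12\langle r,R^{-1}r\rangle\le V(\epsilon)\le J(\hat u). \tag{9}$$

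**3.2. The slow problem.** The gradient of $J^s$ is $Ru+B^T\chi+\epsilon(SE)^Tx$, where

$$\dot\chi=-A_s^T\chi-Q_sx-\epsilon SEu,\qquad \chi(1)=\pi_sx(1). \tag{10}$$

We write it as $Ru+K_\epsilon u+d_\epsilon$. Here $K_\epsilon$ is a symmetric integral operator with bounded kernel. The kernel and $d_\epsilon$ are smooth in $\epsilon$ in the supremum norm. Since $K_0\ge0$, we have $R+K_\epsilon\ge cI$. Thus $J^s$ has a unique minimiser $u_\epsilon$ on $U$, with value $W(\epsilon)$, characterised by

$$u_\epsilon=\operatorname{sat}s_\epsilon,\qquad Rs_\epsilon+K_\epsilon u_\epsilon+d_\epsilon=0. \tag{11}$$

Define a cone $\mathcal C_j(t)$ by

$$\mathcal C_j=\begin{cases}\mathbb R&\text{if }\alpha_j<\bar s_j<\beta_j,\\ [0,\infty)&\text{if }\bar s_j=\alpha_j<\beta_j,\\ (-\infty,0]&\text{if }\bar s_j=\beta_j>\alpha_j,\\ \{0\}&\text{otherwise,}\end{cases}$$

and let $\mathcal P$ be the componentwise projection onto these cones. Then

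$$\operatorname{sat}(\bar s+r)=\bar u+\mathcal Pr \tag{12}$$

whenever each $|r_j|$ is less than every non-zero number among $|\bar s_j-\alpha_j|$ and $|\bar s_j-\beta_j|$.

LEMMA 3. *There are a continuous function $s^1$ and constants $W_0,W_1,W_2$ such that*

$$\|s_\epsilon-\bar s-\epsilon s^1\|_\infty=O(\epsilon\mu),\qquad W=W_0+W_1\epsilon+W_2\epsilon^2+O(\epsilon^2\mu). \tag{13}$$

*Here $\mu(\epsilon)=\epsilon+|\mathcal Z_\epsilon|$, and $\mathcal Z_\epsilon$ is the set of times at which some $|\bar s_j-\alpha_j|$ or $|\bar s_j-\beta_j|$ lies in $(0,\epsilon\|s^1\|_\infty]$. Moreover, $\mu(\epsilon)\to0$ and $\|u_\epsilon-\bar u\|_\infty+\|\dot s_\epsilon-\dot{\bar s}\|_\infty=O(\epsilon)$.*

*Proof.* We first show that (11) is stable. Suppose that $R\hat s+K_\epsilon\operatorname{sat}\hat s+d_\epsilon=r$, and put $w=\operatorname{sat}\hat s-u_\epsilon$. Then $R(\hat s-s_\epsilon)+K_\epsilon w=r$. Since $\langle w,R(\hat s-s_\epsilon)\rangle\ge\langle w,Rw\rangle$, we obtain $\|w\|_2\le C\|r\|_2$. The kernel of $K_\epsilon$ is bounded, so

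$$\|\hat s-s_\epsilon\|_\infty\le C\|r\|_\infty. \tag{14}$$

Let $d^1$ be the $\epsilon$-derivative of $R\bar s+K_\epsilon\bar u+d_\epsilon$ at $0$. Let $u^1$ minimise $\frac12\langle v,(R^0+K_0)v\rangle+\langle d^1,v\rangle$ subject to $v_j(t)\in\mathcal C_j(t)$. Then $s^1=-(R^0)^{-1}(K_0u^1+d^1)$ is continuous and $u^1=\mathcal Ps^1$.

The function $\operatorname{sat}(\bar s+\epsilon s^1)-\bar u-\epsilon u^1$ is $O(\epsilon)$, and by (12) it vanishes outside $\mathcal Z_\epsilon$. Its $L^1$ norm is therefore $O(\epsilon\mu)$. It follows that $\hat s=\bar s+\epsilon s^1$ has residual $\|r\|_\infty=O(\epsilon\mu)$. Now (14) gives the first estimate in (13), and hence $\|u_\epsilon-\bar u-\epsilon u^1\|_1=O(\epsilon\mu)$.

The function $W$ is Lipschitz, and $W'(\epsilon)=(\partial_\epsilon J^s)(u_\epsilon)$ wherever it is differentiable. The quadratic functional $\partial_\epsilon J^s$ is Lipschitz for the $L^1$ norm on bounded subsets of $L^\infty$. Thus $W'=W_1+2W_2\epsilon+O(\epsilon\mu)$ almost everywhere. As $\mu$ is non-decreasing, integration gives the second estimate.

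The sets $\mathcal Z_\epsilon$ decrease to the empty set, so $\mu\to0$. Finally, (13) gives $u_\epsilon-\bar u=O(\epsilon)$ uniformly. By (7) and (10), the same holds for $x-\bar x$, $\chi-\bar\chi$ and their derivatives, and so for $\dot s_\epsilon-\dot{\bar s}$. ∎

The next lemma uses two published results.

* *Sussmann [14].* Let finitely many hyperplanes cut $\mathbb R^d$ into closed polyhedra. Let a continuous vector field agree on each polyhedron with a vector field that is real analytic on $\mathbb R^d$. For every compact set there is an integer $N_0$ such that every trajectory of duration $1$ in that set splits into at most $N_0$ arcs, each lying in one polyhedron.
* *Van den Dries [5], after Gabrielov [6].* A bounded function of $\epsilon$ that is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions, agrees with a Puiseux function for small $\epsilon>0$.

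We call a function *piecewise entire* if it agrees with an entire function on each interval of a finite partition of $[0,1]$.

LEMMA 4. *Let $\mathbf P$ be time-invariant. Then $\bar u$ is piecewise entire and $\mu(\epsilon)=O(\epsilon^{1/(2m)})$. The functions $W(\epsilon)$, $s_\epsilon(0)$, $s_\epsilon(1)$ and, for any piecewise entire $\zeta$, $\langle\zeta,u_\epsilon\rangle$ are Puiseux functions.*

*Proof.* Consider the equations for $x$ and $\chi$ with $u=\operatorname{sat}s$. Write $\epsilon=\epsilon_0\sin\theta$ with $\epsilon_0$ small, and adjoin

$$\dot s=-R^{-1}\big(B^T\dot\chi+\epsilon(SE)^T\dot x\big),\qquad\dot\theta=0 .$$

Sussmann's theorem applies to this system in $(x,\chi,s,\theta)$, with the hyperplanes $s_j=\alpha_j$ and $s_j=\beta_j$. The optimal trajectories are uniformly bounded, so each has at most $N_0$ arcs.

Take $\epsilon=0$. On each arc, $(\bar x,\bar\chi,1)$ solves a constant linear system of dimension $2m+1$. So $\bar u$ is piecewise entire. Also, on each closed arc, each of $\bar s_j-\alpha_j$ and $\bar s_j-\beta_j$ either vanishes identically or has finitely many zeros, all of multiplicity at most $2m$. This gives $|\mathcal Z_\epsilon|=O(\epsilon^{1/(2m)})$.

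Now fix one of the finitely many sequences of $N_0$ polyhedra. Given $\epsilon$, a vector $\chi(0)$ in a large box and times $0=t_0\le\dots\le t_{N_0}=1$, concatenate the corresponding affine flows. On each arc, the result is analytic in these parameters and $t$. The conditions that each arc stays in its polyhedron and that $\chi(1)=\pi_sx(1)$ are therefore definable in $\mathbb R_{\rm an}$.

For each $\epsilon$, these conditions are solvable for some sequence. Every solution satisfies (11), and so yields the unique optimum. The four quantities in the lemma are endpoint values or finite sums of integrals of analytic functions between definable limits. They are thus bounded and definable. ∎

**3.3. The boundary layers.** Put $\mathcal E(t)=\epsilon+e^{-ct/\epsilon}+e^{-c(1-t)/\epsilon}$. In the time-invariant case, with all matrices and $y(0)$ evaluated at $\epsilon=0$, define

$$\begin{aligned}g^{(0)}(\tau)&=-R^{-1}De^{F\tau}y(0),\qquad g^{(1)}(\tau)=-R^{-1}E^Te^{F^T\tau}S_1^T\bar x(1),\\ \zeta(t)&=-\big(DF^{-1}E+(DF^{-1}E)^T\big)\bar u(t)-B^Te^{A_s^T(1-t)}S_1F^{-1}E\bar u(1).\end{aligned} \tag{15}$$

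Set $\ell(t)=\epsilon g^{(0)}(t/\epsilon)+\epsilon g^{(1)}((1-t)/\epsilon)$.

LEMMA 5. *There is a constant $X_2$ such that, uniformly for $\|u-\bar u\|_\infty\le C\epsilon$,*

$$\nabla X(u)=O(\epsilon\mathcal E),\qquad X(\bar u)=X_2\epsilon^2+O(\epsilon^3). \tag{16}$$

*If $\mathbf P$ is time-invariant, then for some constant $X_3$,*

$$\nabla X(u)=-R\ell+\epsilon^2\zeta+O(\epsilon^2\mathcal E),\qquad X(\bar u)=X_2\epsilon^2+X_3\epsilon^3+O(\epsilon^4). \tag{17}$$

*Proof.* We have $x(1)=\bar x(1)+O(\epsilon)$ and

$$y(t)=e^{F^0(0)t/\epsilon}y^0(0)-\epsilon(F^{-1}E)^0(t)\,\bar u(t)+O(\epsilon^2+\epsilon e^{-ct/\epsilon}). \tag{18}$$

Indeed, as $\bar u$ is Lipschitz, the explicit part satisfies the fast equation in (7) with residual $O(\epsilon^2+(t+\epsilon)e^{-ct/\epsilon})$ and initial error $O(\epsilon)$. The bound on $Y$ then gives (18).

If $Y_s$ is the transition matrix of $A_s$, then

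$$\begin{aligned}\nabla X(u)(t)={}&\epsilon Dy(t)+\epsilon E^T\int_t^1Y(r,t)^TD(r)^Tu(r)\,dr\\&+\epsilon B^TY_s(1,t)^TS_1y(1)+\epsilon E^TY(1,t)^T\big(S_1^Tx(1)+P_1y(1)\big).\end{aligned}$$

Substituting (18) here and in the definition of $X$ gives (16).

In the time-invariant case, the second term of the gradient is $-\epsilon^2(DF^{-1}E)^T\bar u(t)+O(\epsilon^2\mathcal E)$. Also $|e^{F\tau}-e^{F^0\tau}|\le C\epsilon e^{-c\tau}$. With (18), this gives the first part of (17).

For the second part, take $u=\bar u$ and put $\Gamma(r)=\int_r^1\bar u(t-r)\bar u(t)^Tdt$. Variation of parameters gives

$$\begin{aligned}\langle\bar u,Dy\rangle&=\epsilon\int_0^{1/\epsilon}\Big(\bar u(\epsilon\tau)^TDe^{F\tau}y(0)+\operatorname{tr}\big(De^{F\tau}E\,\Gamma(\epsilon\tau)\big)\Big)d\tau,\\ y(1)&=e^{F/\epsilon}y(0)+\epsilon\int_0^{1/\epsilon}e^{F\tau}E\bar u(1-\epsilon\tau)\,d\tau .\end{aligned}$$

The derivative $\Gamma'(r)=-\bar u(0)\bar u(r)^T-\int_0^{1-r}\dot{\bar u}(t)\bar u(t+r)^Tdt$ is Lipschitz. By this and Lemma 4, each of $\Gamma(r)$, $\bar u(r)$ and $\bar u(1-r)$ is affine in $r$ up to $O(r^2)$. Both displayed quantities are therefore polynomials in $\epsilon$ up to $O(\epsilon^3)$. Since $x(1)$ is analytic in $\epsilon$, the claim follows. ∎

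In the time-invariant case, we attach the following objects to each pair $(i,j)$ consisting of an endpoint $i\in\{0,1\}$ and a component $j$:

$$g=g_j^{(i)},\qquad\sigma(\tau)=s^1_j(i)+(-1)^i\dot{\bar s}_j(i)\tau,\qquad\delta_{ij}(\epsilon)=\frac{s_{\epsilon,j}(i)-\bar s_j(i)}\epsilon-s_j^1(i),$$

$$\Psi_{ij}(\delta)=\int_0^\infty\Big(\big[\mathcal P(\sigma(\tau)+\delta+g(\tau))\big]^2-\big[\mathcal P(\sigma(\tau)+\delta)\big]^2\Big)d\tau .$$

Here $\mathcal P$ projects onto $\mathcal C_j(i)$. By Lemmas 3 and 4, $\delta_{ij}$ is a Puiseux function of size $O(\epsilon^{1/(2m)})$.

PROPOSITION 6. *For every problem $\mathbf P$,*

$$V(\epsilon)=W(\epsilon)+X_2\epsilon^2+O(\epsilon^3). \tag{19}$$

*If $\mathbf P$ is time-invariant, there is a Puiseux function $p$ such that*

$$V(\epsilon)=p(\epsilon)-\frac{\epsilon^3}2\sum_{i,j}R^0_{jj}\,\Psi_{ij}(\delta_{ij}(\epsilon))+O(\epsilon^4). \tag{20}$$

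*Proof.* Apply (9) to $u_\epsilon$, with $r=\nabla X(u_\epsilon)$. Since $\|\mathcal E\|_2^2=O(\epsilon)$, we get $V=W+X(u_\epsilon)+O(\epsilon^3)$. Since $\|\mathcal E\|_1=O(\epsilon)$, we also have $X(u_\epsilon)=X(\bar u)+O(\epsilon^3)$. This proves (19).

For (20), take $\hat u=\operatorname{sat}(s_\epsilon+\ell)$ and $w=\hat u-u_\epsilon$. Then $\|w\|_\infty=O(\epsilon)$ and $\|w\|_1=O(\epsilon^2)$. Hence $K_\epsilon w=O(\epsilon^2)$ uniformly, and $\langle w,K_\epsilon w\rangle=O(\epsilon^4)$. By (11) and (17),

$$\nabla J(\hat u)=R(\hat u-s_\epsilon-\ell)+O(\epsilon^2),$$

so (9) gives $V=J(\hat u)+O(\epsilon^4)$.

We expand $J^s$ at $u_\epsilon$, and integrate (17) along the segment from $\bar u$ to $\hat u$:

$$\begin{aligned}J^s(\hat u)&=W+\langle R(u_\epsilon-s_\epsilon),w\rangle+\tfrac12\langle w,Rw\rangle+O(\epsilon^4),\\ X(\hat u)&=X(\bar u)-\langle R\ell,\hat u-\bar u\rangle+\epsilon^2\langle\zeta,u_\epsilon-\bar u\rangle+O(\epsilon^4).\end{aligned}$$

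Let $\vartheta_j(s)=\max_{\alpha_j\le v\le\beta_j}(sv-\frac12v^2)$. The maximum is attained at the projection of $s$ onto $[\alpha_j,\beta_j]$, which also equals $\vartheta_j'(s)$. Adding the two lines gives

$$\begin{aligned}V={}&W+X(\bar u)+\langle R\ell,\bar u\rangle+\epsilon^2\langle\zeta,u_\epsilon-\bar u\rangle\\&-\sum_jR_{jj}\int_0^1\big(\vartheta_j(s_{\epsilon,j}+\ell_j)-\vartheta_j(s_{\epsilon,j})\big)\,dt+O(\epsilon^4).\end{aligned}$$

The first line is a Puiseux function up to $O(\epsilon^4)$, by Lemmas 4 and 5 and the expansions of $\bar u$ at the endpoints.

In the integral, the range $[\sqrt\epsilon,1-\sqrt\epsilon]$ contributes less than any power of $\epsilon$. On $[0,\sqrt\epsilon]$ we may likewise discard $g^{(1)}$. There, by Lemma 3,

$$s_{\epsilon,j}(\epsilon\tau)=\bar s_j(0)+\epsilon(\sigma(\tau)+\delta_{0j})+O(\epsilon^2(1+\tau^2)).$$

By (12), $\vartheta_j(\bar s_j(0)+r)=\vartheta_j(\bar s_j(0))+\bar u_j(0)r+\frac12(\mathcal Pr)^2$ for small $r$. The map $r\mapsto(\mathcal P(r+\epsilon g))^2-(\mathcal Pr)^2$ has Lipschitz constant $2\epsilon|g|$, and $g$ decays exponentially. So $[0,\sqrt\epsilon]$ contributes

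$$\epsilon^2\bar u_j(0)\int_0^\infty g\,d\tau+\frac{\epsilon^3}2\Psi_{0j}(\delta_{0j})+O(\epsilon^4).$$

The endpoint $1$ is treated in the same way, and (20) follows. ∎

## 4. Proofs of main theorems.

We first study the layer integrals, and then prove Theorems 1 and 2 in turn.

**4.1. The degenerate layer integral.** Write $r_+=\max(r,0)$. Let $\phi(r)$ equal $0$ for $r\le0$, $2r-r^2$ for $0\le r\le1$, and $1$ for $r\ge1$. For $\delta>0$ define

$$\Lambda_g(\delta)=\int_0^\infty\phi\big(g(\tau)/\delta\big)\,d\tau .$$

Suppose that $\sigma\equiv0$ and $\mathcal Pr=r_+$. Comparing integrands pointwise gives, for $\delta>0$,

$$\begin{aligned}\Psi(-\delta)&=\int_0^\infty g_+^2\,d\tau-2\delta\int_0^\infty g_+\,d\tau+\delta^2\Lambda_g(\delta),\\ \Psi(\delta)&=\int_0^\infty g_+^2\,d\tau+2\delta\int_0^\infty g_+\,d\tau-\delta^2\Lambda_{-g}(\delta).\end{aligned} \tag{21}$$

By the Jordan form of $F^0$, every non-zero component of $g^{(0)}$ or $g^{(1)}$ has the form assumed in the next lemma.

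LEMMA 7. *Let $g(\tau)=\tau^de^{-\lambda\tau}(q(\tau)+o(1))$ as $\tau\to\infty$, where $\lambda>0$, $d\ge0$ and $q$ is a non-zero real trigonometric polynomial with arbitrary real frequencies. Then $\{\tau\geq0:q(\tau)>0\}$ has a density $\nu$, and $\Lambda_g(\delta)/|\log\delta|\to\nu/\lambda$ as $\delta\to0$.*

*Proof.* If $q$ is not constant, it is the restriction of a non-constant analytic function on a torus to an equidistributed line. The level sets of that function have measure zero. By the Kronecker–Weyl theorem, $\{q>\eta\}$ has a density for every $\eta$, and this density is continuous at $\eta=0$. The same is clear for constant $q\ne0$.

Put $T=|\log\delta|/\lambda$ and fix a small $\eta>0$. Since $\phi(r)\le2|r|$, the range $\tau\ge(1+\eta)T$ contributes $o(1)$. On $[\eta T,(1-\eta)T]$, for large $T$, the integrand is $1$ where $q>\eta$ and $0$ where $q\le-\eta$. The remaining range has length $3\eta T$. Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. ∎

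**4.2. Proof of Theorem 1.** Parts (a) and (b) follow from (19), (13) and Lemma 4.

For part (c), consider one term $\Psi(\delta)$ of (20). If $g\equiv0$, or if the cone is $\mathbb R$ or $\{0\}$, then $\Psi$ is affine. Otherwise, after changing signs if necessary, $\mathcal Pr=r_+$ and

$$\Psi'(\delta)=2\int_0^\infty\big((\sigma+\delta+g)_+-(\sigma+\delta)_+\big)\,d\tau .$$

If $\sigma\not\equiv0$, then outside a fixed bounded interval this integrand is independent of small $\delta$. Hence $\Psi'$ is Lipschitz near $0$, and $\Psi(\delta)$ is affine up to $O(\delta^2)=O(\epsilon^{1/m})$.

If $\sigma\equiv0$, we use (21) and Lemma 7. The Puiseux function $\delta(\epsilon)$ is either asymptotic to a non-zero multiple of $\epsilon^{1/(2m)}$, or it is $O(\epsilon^{r})$ for some $r>1/(2m)$. In both cases, $\Psi(\delta)$ is an affine function of $\delta$ plus $(\text{const}+o(1))\epsilon^{1/m}|\log\epsilon|$.

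Affine functions of $\delta$ are Puiseux functions, and $\epsilon^4=o(\epsilon^{3+1/m}|\log\epsilon|)$. Truncating the resulting Puiseux series gives (3). ∎

**4.3. Proof of Theorem 2.** Parts (a), (c) and (d) rest on the following observation. If $p$ is a power-log sum, $w(\epsilon)>0$ and $f$ is non-oscillating, then

$$\limsup_{\epsilon\to0}\frac{|V-f|}w\ \ge\ \min\Big\{\limsup_{\epsilon\to0}\frac{V-p}w,\ \limsup_{\epsilon\to0}\frac{p-V}w\Big\}. \tag{22}$$

Indeed, $f\le p$ implies $|V-f|\ge V-p$, and $f\ge p$ implies $|V-f|\ge p-V$.

**4.3.1. Proof of Theorem 2 part (a).** Take

$$\dot z_1=0,\quad \epsilon\dot z_2=-z_2+\epsilon b(t)u,\quad z(0)=(1,0),\quad Q=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},$$

with $R=\pi_{11}=\pi_{22}=1$ and $\beta=2$. Here $b$ is smooth, $|b|\le1$, $b=1$ on $[0,\frac13]$ and $b=-1$ on $[\frac23,1]$. Then $L=H=0$, $S=-1$ and $J^s(u)=\frac32+\int_0^1(\frac12u^2-\epsilon bu)\,dt$. Hence

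$$W=\frac32-\frac{\epsilon^2}2\int_0^1b^2dt+\frac12\int_0^1(\alpha-\epsilon b)_+^2dt .$$

Choose disjoint open intervals $I_i$ of length $4^{-i}$, $i\ge1$, lying in $[0,\frac13]$ for odd $i$ and in $[\frac23,1]$ for even $i$. Let $\psi_i\ge0$ be smooth and positive exactly on $I_i$. Put $\alpha=b\sum_ih_i\psi_i$, with $h_i>0$ to be chosen. Using $r_+^2=r^2-(-r)_+^2$ on the odd intervals, and (19), we find a quadratic polynomial $p$ such that

$$V=p+\frac{\epsilon^2}2\sum_i(-1)^i\mu_i(\epsilon)+O(\epsilon^3),\qquad\mu_i(\epsilon)=\int_{I_i}\Big(1-\frac{h_i\psi_i}\epsilon\Big)_+^2dt .$$

We have $0\le\mu_i\le4^{-i}$. Also $\mu_i\to0$ as $\epsilon\to0$ for fixed $h_i$, and $\mu_i\to4^{-i}$ as $h_i\to0$ for fixed $\epsilon$.

Given $h_1,\dots,h_{i-1}$, choose $\epsilon_i$ such that

$$\sum_{l<i}\mu_l(\epsilon_i)\le\tfrac164^{-i},\qquad i\big(\rho(\epsilon_i)+\epsilon_i\big)\le4^{-i}.$$

Then choose $h_i$ such that $\mu_i(\epsilon_i)\ge\frac564^{-i}$ and $\|h_i\psi_i\|_{C^i}\le2^{-i}$. The function $\alpha$ is smooth and $|\alpha|\le1$. Since $\sum_{l>i}4^{-l}=\frac134^{-i}$,

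$$(-1)^i(V-p)(\epsilon_i)\ge\epsilon_i^2\big(\tfrac164^{-i}-C\epsilon_i\big)\ge\tfrac i6\rho(\epsilon_i)\epsilon_i^2$$

for large $i$. Now apply (22). ∎

**4.3.2. Proof of Theorem 2 parts (b) and (c).** The following proposition is proved in Section 5. It contains part (b).

PROPOSITION 8. *For each $m\geq1$ there is a family $\mathbf P_{m,\omega}$, with data as described in Theorem 2, that satisfies (4) and*

$$V=p_\omega-\tfrac12\epsilon^3\delta^2\Lambda_{g_\omega}(\delta)+O(\epsilon^4),\qquad g_\omega(\tau)=e^{-\tau}\cos\tau\cos\omega\tau . \tag{23}$$

*Here $p_\omega$ is a Puiseux function. The function $\delta=\delta(\epsilon)$ does not depend on $\omega$, and $\delta=c_0\epsilon^{1/(2m)}+O(\epsilon^{1/m})$ with $c_0>0$.*

Put $Z_\omega(\epsilon)=\Lambda_{g_\omega}(\delta(\epsilon))-\frac1{4m}|\log\epsilon|$. Since $\Lambda_{g_\omega}(\delta)=O(|\log\epsilon|)$, (23) gives a power-log sum $\tilde p_\omega$ such that

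$$V=\tilde p_\omega-\tfrac12c_0^2\,\epsilon^{3+1/m}\big(Z_\omega(\epsilon)+o(1)\big)+O(\epsilon^4). \tag{24}$$

By Lemma 7, $Z_\omega/|\log\epsilon|\to(\nu(\omega)-\frac12)/(2m)$, where $\nu(\omega)$ is the density of $\{\cos\tau\cos\omega\tau>0\}$.

Let $\omega=l_1/l_2$ with $l_1,l_2$ odd, positive and coprime. We have

$$\operatorname{sgn}\cos\tau=\frac4\pi\sum_{l\text{ odd}}\frac{(-1)^{(l-1)/2}}l\cos l\tau .$$

By Parseval's identity, the mean of $\operatorname{sgn}\cos l_1\tau\cdot\operatorname{sgn}\cos l_2\tau$ is

$$2\nu(\omega)-1=\frac8{\pi^2}\,\frac{(-1)^{(l_1l_2-1)/2}}{l_1l_2}\sum_{l\text{ odd}}\frac1{l^2}=\frac{(-1)^{(l_1l_2-1)/2}}{l_1l_2}.$$

Cancelling a common odd factor does not change $l_1l_2$ modulo $4$. Each sign therefore occurs for a dense set of $\omega$.

For large integers $l$, let $\mathcal O_l^\pm$ be the set of $\omega>0$ such that

$$\pm Z_\omega(\epsilon)>l\big(1+\rho(\epsilon)|\log\epsilon|\big)\quad\text{for some }\epsilon<1/l .$$

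These sets are dense, by the preceding computation. They are open, because $\delta$ does not depend on $\omega$ and $\Lambda_{g_\omega}(\delta)$ is continuous in $\omega$ by dominated convergence. By Baire's theorem, their intersection is a dense $G_\delta$ set.

For $\omega$ in this set, (24) and $\epsilon^4\le\epsilon^{3+1/m}$ show that both upper limits on the right of (22) are infinite for $p=\tilde p_\omega$ and $w=\rho\,\epsilon^{3+1/m}|\log\epsilon|$. ∎

**4.3.3. Proof of Theorem 2 part (d).** Put $M(T)=\Lambda_{g_0}(e^{-T})$. Let $\psi(r)=2r(1-r)$ on $[0,1]$ and $\psi=0$ elsewhere, so that $\psi(r)=r\phi'(r)$. Then

$$M'(T)=\int_0^\infty\psi(e^{T-\tau}\cos\tau)\,d\tau=\Xi(T)+O(e^{-T}),$$

where $\Xi$ is the same integral taken over $\mathbb R$. The error estimate holds because $\{\tau<0:0<\cos\tau<e^{\tau-T}\}$ has measure $O(e^{-T})$.

The function $\Xi$ is bounded and $2\pi$-periodic. Unfolding the periods and substituting $r=e^{T-\tau}\cos\tau$ gives, for $l\in\mathbb Z$,

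$$\begin{aligned}\int_0^{2\pi}\Xi(T)e^{-\mathrm ilT}dT&=\int_0^12(1-r)r^{-\mathrm il}dr\int_{-\pi/2}^{\pi/2}(\cos\tau)^{\mathrm il}e^{-\mathrm il\tau}d\tau\\&=\frac2{(1-\mathrm il)(2-\mathrm il)}\cdot\frac{\pi\,2^{-\mathrm il}\,\Gamma(1+\mathrm il)}{\Gamma(1+\frac{\mathrm il+l}2)\,\Gamma(1+\frac{\mathrm il-l}2)} .\end{aligned}$$

Here $\Gamma$ is the gamma function, and we used Cauchy's beta integral [11, (5.12.5)]. The result is never zero, and it equals $\pi$ for $l=0$.

Hence $M(T)=T/2+\text{const}+\Pi_0(T)+o(1)$, where $\Pi_0$ is continuous and $2\pi$-periodic, has mean zero, and has all other Fourier coefficients non-zero. Insert

$$T=|\log\delta|=\tfrac1{2m}|\log\epsilon|-\log c_0+o(1)$$

in (24). For $m\ge2$ the term $O(\epsilon^4)$ is negligible, and we obtain (5).

Since $\Pi$ takes both signs, (22) excludes non-oscillating $f$. Now suppose that a complex power-log sum $f$ satisfies $V-f=o(\epsilon^{3+1/m})$. Then $(f-p)\epsilon^{-3-1/m}$ is an exponential polynomial in $|\log\epsilon|$ that stays bounded as $\epsilon\to0$. It is therefore a trigonometric polynomial plus $o(1)$. By (5), $\Pi$ would have only finitely many non-zero Fourier coefficients, which is a contradiction. ∎

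## 5. Construction of the extremal problems.

In this section we prove Proposition 8. The first control creates the shift $\delta$, the second feels the oscillating layer, and the third stays saturated and supplies a constant drift.

Let $N$ be the $m\times m$ shift matrix, so that $(Nx)_i=x_{i+1}$ for $i<m$ and $(Nx)_m=0$. Let $\mathbf e$ be the last basis vector of $\mathbb R^m$. Let $\xi$ be the unique polynomial satisfying

$$\sum_{l=0}^{m-1}(-1)^l\xi^{(2l)}=(-1)^m\frac{d^m}{dt^m}t^{2m}. \tag{25}$$

It exists because the operator on the left is the identity plus an operator that lowers degrees. It has integer coefficients, degree $m$ and the parity of $m$. Thus $\xi^{(m-1)}=\bar wt$, where $\bar w=(-1)^m(2m)!$.

For a non-zero integer $a$, define

$$\bar x_i=\xi^{(i-1)},\qquad\bar\chi_m=t^{2m}-a,\qquad\bar\chi_{i-1}=-\dot{\bar\chi}_i-\bar x_i\quad(i=m,\dots,2).$$

Equation (25) says precisely that $\dot{\bar\chi}_1=-\bar x_1$. Therefore

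$$\dot{\bar x}=N\bar x+\bar w\mathbf e,\qquad\dot{\bar\chi}=-N^T\bar\chi-\bar x. \tag{26}$$

The number $\bar\chi(1)^T\bar x(1)$ equals $-a\bar w$ plus a constant, so we can fix $a$ to make it positive. Choose a rational positive definite $\pi_{11}$ with $\pi_{11}\bar x(1)=\bar\chi(1)$. One choice is

$$\pi_{11}=\Big(I-\frac{\bar x\bar x^T}{\bar x^T\bar x}+\frac{\bar\chi\bar\chi^T}{\bar\chi^T\bar x}\Big)\Big|_{t=1}.$$

Put $\kappa=\bar w-2a$, and fix an integer $r_3>\max_{[0,1]}|\kappa\bar\chi_m|$. Let $\iota_1,\dots,\iota_5$ be the basis vectors of $\mathbb R^5$, and set

$$G=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Omega=G\otimes I_2+\omega\,I_2\otimes G .$$

The problem $\mathbf P_{m,\omega}$ has the data

$$\begin{gathered}A_{11}=N,\quad A_{12}=a^{-1}\mathbf e\,\iota_5^T,\quad A_{21}=0,\quad A_{22}=-I_5+\operatorname{diag}(\Omega,0),\\ b_1u=(u_1+u_2+\kappa u_3)\,\mathbf e,\qquad b_2u=(u_2-au_3)\,\iota_1+(u_1-au_3)\,\iota_5,\\ Q=\operatorname{diag}(I_m,2I_5),\quad R=\operatorname{diag}(1,1,r_3),\quad\pi_{22}=I_5,\\ z_{1,0}=\bar x(0),\quad z_{2,0}=-\iota_1,\qquad u_1,u_2\in[a,a+1],\quad u_3\in[1,2].\end{gathered}$$

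Since $A_{22}+A_{22}^T=-2I_5$, assumptions (a)–(c) hold.

*Proof of Proposition 8.* By (26), the constant control $\bar u=(a,a,1)$ satisfies the optimality conditions of $\bar{\mathbf P}$, with

$$\bar s_1=\bar s_2=a-t^{2m},\qquad|\bar s_3|<1 .$$

Thus $\mathcal C_1(0)=\mathcal C_2(0)=[0,\infty)$, and all other cones are $\{0\}$.

The matrices of Section 3.1 are $L=0$, $A_s=N$, $F=A_{22}$, $E=b_2$, $Q_s=I$, $\pi_s=\pi_{11}$ and

$$H=-a^{-1}(I+\epsilon N)^{-1}\mathbf e\,\iota_5^T,\qquad Q_c=\epsilon H,\qquad S=\epsilon(I-\epsilon N^T)^{-1}H,$$

$$Bu=b_1u+\epsilon a^{-1}(u_1-au_3)(I+\epsilon N)^{-1}\mathbf e .$$

Also $x(0)=\bar x(0)$. In particular, $\nabla J^s$ and $s_\epsilon$ do not depend on $\omega$. Moreover $P^0=I_5$ and $D^0=b_2^T$. Since $e^{\Omega\tau}=e^{G\tau}\otimes e^{\omega G\tau}$, formula (15) gives

$$g_1^{(0)}=0,\qquad g^{(0)}_2=g_\omega .$$

Only the term $\Psi_{02}$ therefore survives in (20).

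It remains to compute $\delta_{02}$. We have $B\bar u=b_1\bar u$ and $E\bar u=0$, so the control $\bar u$ produces the state $\bar x$ and the co-state $\bar\chi$ in the slow problem. Hence $\nabla J^s(\bar u)=R\bar u+B^T\bar\chi+O(\epsilon^2)$, and its first two components are

$$(1+\epsilon/a)t^{2m}-\epsilon+O(\epsilon^2)\qquad\text{and}\qquad t^{2m}+O(\epsilon^2). \tag{27}$$

Put $v=u_\epsilon-\bar u$ and $\gamma=1/(2m)$. By Lemma 3, $v=O(\epsilon)$, $v_3=0$ and $v_j=(s_{\epsilon,j}-a)_+$ for $j=1,2$. By (11),

$$s_{\epsilon,j}-a=-\nabla J^s(\bar u)_j-(K_\epsilon v)_j,\qquad j=1,2. \tag{28}$$

Equations (27) and (28) show that $v$ is supported in an interval $[0,C\epsilon^\gamma]$. Hence $\|v\|_1$ and $\|K_\epsilon v\|_\infty$ are $O(\epsilon^{1+\gamma})$. Using (28) again, on this interval,

$$v_1=(\epsilon-t^{2m})_++O(\epsilon^{1+\gamma}),\qquad v_2=O(\epsilon^{1+\gamma}). \tag{29}$$

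The kernel of $K_0$ is Lipschitz. Its $(2,1)$ entry at $(0,0)$ is

$$k_0=\int_0^1|e^{Nt}\mathbf e|^2dt+(e^N\mathbf e)^T\pi_{11}e^N\mathbf e>0 .$$

From (27)–(29), we obtain $s_{\epsilon,2}(0)=a-\epsilon\delta$, where

$$\delta=c_0\epsilon^\gamma+O(\epsilon^{2\gamma}),\qquad c_0=\frac{2m}{2m+1}k_0 .$$

It follows that $s_2^1(0)=0$ and $\delta_{02}=-\delta$. Since also $\dot{\bar s}_2(0)=0$, we have $\sigma\equiv0$. Equations (20) and (21) now give (23).

Finally, by (27) and (29),

$$\begin{aligned}W&=J^s(\bar u)+\langle\nabla J^s(\bar u),v\rangle+\tfrac12\|v\|_2^2+O(\|v\|_1^2)\\&=J^s(\bar u)-\tfrac12\int_0^1(\epsilon-t^{2m})_+^2dt+O(\epsilon^{2+2\gamma}).\end{aligned}$$

As $J^s(\bar u)$ is analytic in $\epsilon$, this and (19) give (4). ∎

## 6. Example.

Take $m=2$ and $\omega=0$. Then $\xi=12t^2+24$, and we may choose $a=-119$. Two fast variables vanish identically. Writing $x_1,x_2$ for the components of $z_1$ and $y_1,y_2,y_3$ for the remaining components of $z_2$, the dynamics are

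$$\begin{aligned}\dot x_1&=x_2,&\dot x_2&=u_1+u_2+262u_3-y_3/119,\\ \epsilon\dot y_1&=-y_1+y_2+\epsilon(u_2+119u_3),&\epsilon\dot y_2&=-y_1-y_2,\\ \epsilon\dot y_3&=-y_3+\epsilon(u_1+119u_3).\end{aligned}$$

The initial state is $(24,0,-1,0,0)$, and the constraints are $u_1,u_2\in[-119,-118]$ and $u_3\in[1,2]$. The weights are

$$Q=\operatorname{diag}(1,1,2,2,2),\quad R=\operatorname{diag}(1,1,32000),\quad\pi_{11}=\begin{bmatrix}5/9&-2\\-2&8\end{bmatrix},\quad\pi_{22}=I_3 .$$

Here $k_0=53/9$ and $c_0=212/45$, so

$$V=V_0+V_1\epsilon+V_2\epsilon^2-\tfrac{16}{45}\epsilon^{9/4}+\dots-\big(\tfrac{53}{45}\big)^2\epsilon^{7/2}|\log\epsilon|+\epsilon^{7/2}\,\Pi(|\log\epsilon|)+o(\epsilon^{7/2}).$$

The dots stand for finitely many rational powers, and $\Pi$ has period $8\pi$. For this problem with five states and rational data, no non-oscillating bound is within $o(\epsilon^{7/2})$ of the value.

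## 7. Conclusion.

For the problems of [8], the $O(\epsilon)$ error can always be replaced by an $o(\epsilon^2)$ error around a quadratic polynomial. For time-invariant data it can be lowered to $O(\epsilon^{2+1/(2m)})$ with polynomials, and to $o(\epsilon^{3+1/m}|\log\epsilon|)$ with fractional powers and one logarithm. In the worst case, the polynomial order is optimal among polynomials, and the other two are optimal among all non-oscillating functions. Any extension of the arbitrarily tight bounds of [9] to all box constrained problems must therefore produce, on some problems, bounds that themselves oscillate as $\epsilon\to0$.
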